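# Exchangeable Random Partitions with Stationary Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchangeable random partition of the positive integers is called *deletion invariant* if its distribution is unchanged when the class containing 1 is removed and the remaining integers are renumbered. Apart from the partition into singletons, this means that the stick-breaking factors of the class frequencies, in order of appearance, form a stationary sequence in $(0,1)$. It is classical that if the factors are also independent, then the partition follows Ewens' sampling formula.

Here all deletion invariant partitions are determined, with no independence, smoothness or moment assumption. Those without singletons correspond one to one with the distributions of stationary sequences in $(0,1]$ that are almost surely not identically 1. Under a logarithmic moment condition the parameter can be taken to be a scale invariant point process, and Ewens' formula is the Poisson case.

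The representation is used to prove that if the factors of an exchangeable partition are stationary in $(0,1)$ and $m$-dependent for some finite $m$, then they are independent beta$(1,\theta)$ variables. By contrast, for every $N$ some deletion invariant partition other than Ewens' obeys Ewens' formula on all partitions with at most $N$ classes. Finally, repeated deletion converges in the Cesàro sense to a deletion invariant partition whenever the ratios of the ranked frequencies have a limiting empirical distribution of the above kind.

## 1 Introduction

Ewens' [3] sampling formula describes an exchangeable random partition of $\mathbb N=\{1,2,\ldots\}$ that reproduces itself. If the class containing 1 is discarded, and the other integers are renumbered in increasing order, the result has the original distribution. To see why, let $P_1,P_2,\ldots$ be the limiting frequencies of the classes, listed by their least elements, and write

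$$P_i=\bar W_1\cdots\bar W_{i-1}W_i,\qquad \bar w:=1-w. \tag{1}$$

Discarding the first class shifts the sequence of *factors* $(W_i)$. For Ewens' partition with parameter $\theta>0$, the factors are independent with the beta$(1,\theta)$ distribution.

Pitman [15] showed that an arbitrary joint distribution of factors defines a partially exchangeable partition. When the frequencies sum to 1, this partition is exchangeable iff $(P_i)$ is invariant under size-biased permutation. That constraint has been solved under several assumptions on the factors.

- McCloskey [11] showed that independent, identically distributed factors give only Ewens' partitions.
- Kingman [9] characterized the same partitions by the requirement that the remainder after deletion have the original distribution independently of the deleted class.
- Pitman [16] dropped the assumption of identical distributions, and obtained the two-parameter family together with some degenerate cases. Gnedin, Haulk and Pitman [6] reached that family from an independence property of a single deletion.
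- Gil-Leyva, Lijoi, Mena and Prünster [4] recently reached it for Markov factors, under regularity conditions.

These results do not say what follows from self-reproduction alone. The present paper answers that question, by finding all exchangeable partitions with stationary factors.

There are a great many. Take any stationary sequence of numbers in $(0,1]$, almost surely not all equal to 1, and use them as the successive ratios of a doubly infinite decreasing sequence of masses. Let each mass die at a rate equal to its size. At the moment when a specified mass dies, normalize the survivors. Theorem 6 shows that this gives the frequencies of a deletion invariant partition, and that every deletion invariant partition without singletons arises from exactly one distribution of the ratios. If $E\log(1/\bar W_1)<\infty$, the masses can be regarded as a scale invariant point process on $(0,\infty)$. There is then a sampling formula in terms of that process, which reduces to Ewens' formula in the Poisson case.

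The representation also shows how much independence is needed to single out Ewens' partitions within the stationary class. According to Theorem 10, it is enough that factors more than $m$ places apart be independent, in the usual sense of $m$-dependence. McCloskey's theorem is the case $m=0$. For $m>0$ the gap hides both the intervening classes and the change of scale across them, and a different argument is required. In the other direction, Theorem 14 shows that independence of every $N$ consecutive factors is not enough, however large $N$ may be.

Section 2 contains preliminaries. The representation is proved in Section 3 and restated in terms of point processes in Section 4. Sections 5 and 6 treat the two weakenings of independence. Section 7 obtains the stationary models as limits under repeated deletion, and ends with some comments on sources.

## 2 Preliminaries

Let $(P_i)$ be a random sequence of strictly positive numbers with sum 1, and let $P^\downarrow$ be its decreasing rearrangement. Say that $(P_i)$ is *in size-biased order* if, given $P^\downarrow$, it is distributed like the result of drawing the terms without replacement, with probabilities proportional to size. This is the same as invariance under size-biased permutation.

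By [15, Theorem 15 and Corollary 16], such sequences are exactly the frequencies, in order of appearance, of exchangeable partitions with infinitely many classes, all of positive frequency. The distribution of the partition determines that of the frequencies, and conversely. The probability that the partition restricts to a given partition of $\{1,\ldots,n\}$ with class sizes $n_1,\ldots,n_k$ is

$$p(n_1,\ldots,n_k)=E\Big[\prod_{i=1}^kP_i^{n_i-1}\prod_{i=1}^{k-1}(1-P_1-\cdots-P_i)\Big]=E\sum{}^{*}\prod_{j=1}^kP_{i_j}^{n_j}, \tag{2}$$

where $\sum^*$ denotes a sum over distinct indices $i_1,\ldots,i_k$.

**Definition 1** Let $\Pi$ be an exchangeable partition of $\mathbb N$ that almost surely has at least two classes. Obtain $\Pi'$ by removing the class containing 1 and renumbering the remaining integers in increasing order. Call $\Pi$ *deletion invariant* if $\Pi'$ has the same distribution as $\Pi$.

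Let $\mathcal S$ be the set of distributions of stationary sequences $(W_i)$ in $(0,1)$ for which (1) is in size-biased order. For any stationary sequence in $(0,1)$, the ergodic theorem shows that the terms of (1) sum to 1.

**Proposition 2** *The distributions of deletion invariant partitions are the mixtures of the partition into singletons with a partition whose factors have distribution in $\mathcal S$.*

**Proof.** Use Kingman's [10] representation, and let $s=1-\sum_iP_i$ be the frequency of singletons. The partition $\Pi'$ is exchangeable, with class frequencies $P_{i+1}/(1-P_1)$ and singleton frequency $s/(1-P_1)$. Invariance therefore forces $sP_1=0$ almost surely. Given the ranked frequencies, the event $P_1>0$ has probability $1-s$. Hence $s\in\{0,1\}$, and deletion preserves the value of $s$.

Deletion reduces a finite number of classes by one, so invariance also forces the number of classes to be infinite. On the event $s=0$ the factors thus lie in $(0,1)$, and deletion shifts them. The converse is clear. □

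The following standard fact is a consequence of the lack of memory of the exponential distribution. See for instance [18].

**Lemma 3** *Let $a_1,a_2,\ldots$ be positive and summable, and attach to $a_i$ an independent exponential time of rate $a_i$. Listing the masses by increasing time puts them in size-biased order, say $a_1^*,a_2^*,\ldots$. Given this order, the successive spacings of the times are independent and exponential, the $k$th having rate $\sum_{l\ge k}a_l^*$.*

Stationary sequences will be extended to the index set $\mathbb Z$ whenever convenient. Write $\sigma$ for the shift.

**Lemma 4** *Let $\omega=(\omega_i,\ i\in\mathbb Z)$ be stationary. Let $\prec_\omega$ be a linear order on $\mathbb Z$, depending measurably on $\omega$ and almost surely of order type $\mathbb Z$, such that $i\prec_{\sigma\omega}j$ iff $i+1\prec_\omega j+1$. List the integers as*

$$\cdots\prec_\omega i_{-1}\prec_\omega i_0=0\prec_\omega i_1\prec_\omega\cdots.$$

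*Then $(\sigma^{i_k}\omega,\ k\in\mathbb Z)$ is stationary. It is ergodic if $\omega$ is ergodic.*

**Proof.** The map $\omega\mapsto\sigma^{i_1}\omega$ is invertible, and its $k$th iterate is $\sigma^{i_k}$. On each of the sets $\{i_1=j\}$ it agrees with the measure preserving map $\sigma^j$, so it preserves measure. It has the same orbits as $\sigma$, hence the same invariant sets. □

## 3 The representation

Let $\mathcal R$ be the set of distributions of stationary sequences $\rho=(\rho_i,\ i\in\mathbb Z)$ in $(0,1]$ such that $P(\rho_i=1\text{ for all }i)=0$.

**Construction 5** Given $\rho$ with distribution in $\mathcal R$, define masses $x_i$ by

$$x_0=1,\qquad x_i/x_{i-1}=\rho_i\quad(i\in\mathbb Z).$$

Let the $\varepsilon_i$ be independent standard exponential variables, independent of $\rho$. Say that mass $i$ *dies* at time

$$t_i=\varepsilon_i/x_i.$$

By the ergodic theorem, $x_i$ and $1/x_{-i}$ almost surely decay at least exponentially as $i\to\infty$. Also $|\log\varepsilon_i|=O(\log|i|)$ by the Borel–Cantelli lemma. So $t_i\to\infty$ and $t_{-i}\to0$. List the indices in order of death as $\ldots,i_{-1},i_0=0,i_1,\ldots$, and put

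$$P_k=\frac{x_{i_k}}{\sum_{l\ge1}x_{i_l}},\qquad W_k=\frac{x_{i_k}}{\sum_{l\ge k}x_{i_l}}\qquad(k\ge1). \tag{3}$$

The sums are finite, because only finitely many negative indices survive time $t_0$.

**Theorem 6** *Construction 5 defines an affine bijection from $\mathcal R$ onto $\mathcal S$. To invert it, let $r_j=P^\downarrow_{j+1}/P^\downarrow_j$. For every bounded measurable $g$ on $(0,1]^l$, the limit*

$$\lim_{n\to\infty}\frac1n\sum_{j=1}^ng(r_{j+1},\ldots,r_{j+l}) \tag{4}$$

*exists almost surely, and its expectation is $Eg(\rho_1,\ldots,\rho_l)$.*

*The sequence $W$ is ergodic iff $\rho$ is ergodic, and then (4) is constant. Almost every ergodic component of a distribution in $\mathcal S$ belongs to $\mathcal S$.*

The main point is that every member of $\mathcal S$ is obtained. To prove this, the masses and their lifetimes must be rebuilt from the factors.

Suppose that $(W_i,\ i\in\mathbb Z)$ has distribution in $\mathcal S$. Let the $\zeta_i$ be standard exponential and the $U_i$ uniform on $[0,1]$, all independent of each other and of $W$. The $U_i$ serve only to break ties. For $i\in\mathbb Z$ define

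$$R_0=1,\qquad R_i=R_{i-1}\bar W_i,\qquad P_i=R_{i-1}W_i,\qquad T_i=\sum_{j\le i}\frac{\zeta_j}{R_{j-1}}. \tag{5}$$

As $i\to\infty$, $R_{-i}$ grows at least exponentially. So the $T_i$ are finite, and $T_{-i}$ decays at least exponentially. Clearly $T_i\to\infty$. Put

$$\eta_j=P_jT_j,\qquad Z_j=\Big(U_j,\ \{(P_i/P_j,\ T_iP_j,\ U_i):i\ne j\}\Big).$$

The set in $Z_j$ is unindexed. It records the other masses and their times, in units that give mass $j$ size 1, but not the time of mass $j$ itself. These quantities are unchanged if all masses are multiplied, and all times divided, by a common number. Thus $(Z_j,\eta_j)$ is a fixed function of the $j$th shift of the stationary sequence $(W_i,\zeta_i,U_i)$.

**Lemma 7** *The variable $\eta_0$ is standard exponential and independent of $Z_0$.*

**Proof.** Let $\mathcal P$ be the $\sigma$-field generated by $(W_i,\zeta_i,U_i)$, $i\le0$. Then $P_i$ and $T_i$ are $\mathcal P$-measurable for $i\le0$.

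For each $n$, the sequence $(P_i/R_{-n},\ i>-n)$ is in size-biased order. After $n$ size-biased draws, the later draws are a size-biased ordering of what remains. So $(P_i,\ i\ge1)$ is in size-biased order conditionally on $W_{-n+1},\ldots,W_0$. By a monotone class argument, the same is true conditionally on $\mathcal P$.

Now rank the masses with $i\ge1$, breaking ties by the labels $U_i$. Lemma 3 gives the following property.

(∗) *Given $\mathcal P$, the ranked masses and their labels, the times $T_i-T_0$ attached to these masses are independent and exponential, with rates equal to the masses.*

Fix $r>0$. Let $A(Z_j)$ be the largest of the numbers $T_iP_j$, $i\ne j$, that does not exceed $r$. The event $\eta_0>A(Z_0)$ occurs iff $A(Z_0)=T_{-j}P_0$ for some $j\ge1$, which is then unique. For measurable $f\ge0$, sum over this $j$ and shift by $j$ to obtain

$$E\big[f(Z_0,\eta_0-A(Z_0));\ \eta_0>A(Z_0)\big]
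=E\sum_{j\ge1}f\big(Z_j,(T_j-T_0)P_j\big)\,1\{A(Z_j)=T_0P_j\}. \tag{6}$$

Rearrange the sum on the right by the rank of the mass. In any one term, condition as in (∗), and also on the times of all the other masses. This fixes $Z_j$ and the indicator, while $(T_j-T_0)P_j$ remains standard exponential. Hence (6) is unchanged when $f(z,s)$ is replaced by $\int_0^\infty f(z,u)e^{-u}du$.

So, conditionally on $\eta_0>A(Z_0)$, the variable $\eta_0-A(Z_0)$ is standard exponential and independent of $Z_0$. Since $A(Z_0)\le r$ and $\eta_0>0$, the lemma follows on letting $r\to0$. □

**Proof of Theorem 6.** Start with Construction 5. Given $\rho$, $t_0$ and the set $\{i:t_i>t_0\}$, the residual lifetimes of the survivors are independent and exponential with rates $x_i$. By Lemma 3, $(P_k)$ is in size-biased order.

Shifting $\omega=((\rho_i,\varepsilon_i))$ relabels the death times and multiplies them by a common number. So Lemma 4 applies to the order of death. Since $W_k$ is a fixed function of $\sigma^{i_k}\omega$, the factors are stationary. Thus the construction maps $\mathcal R$ into $\mathcal S$, and the map is clearly affine.

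The survivors include all sufficiently large indices and only finitely many others. Hence $(r_j)$ eventually coincides with a shift of $(\rho_j)$. The ergodic theorem gives the assertion about (4), which shows that the map is injective.

Conversely, start with a member of $\mathcal S$ and use (5). By Lemma 7 each $\eta_i$ is standard exponential, so $\eta_{-i}\ge i^{-2}$ for all large $i$. Therefore $P_{-i}=\eta_{-i}/T_{-i}\to\infty$, while $P_i\to0$. Ranking all the masses in decreasing order, with ties broken by the labels, gives an order of type $\mathbb Z$. List it as $\ldots,j_{-1},j_0=0,j_1,\ldots$, and set

$$x_k=P_{j_k}/P_0,\qquad \rho_k=x_k/x_{k-1},\qquad \varepsilon_k=\eta_{j_k}. \tag{7}$$

By Lemma 4, $((\rho_k,\varepsilon_k))$ is stationary, and the distribution of $\rho$ is in $\mathcal R$.

The whole of $\rho$, and every $\varepsilon_k$ with $k\neq0$, can be read from $Z_0$. By Lemma 7, $\varepsilon_0$ is standard exponential and independent of all these variables. Stationarity gives the same conclusion for each $\varepsilon_k$. So the $\varepsilon_k$ are mutually independent and independent of $\rho$. Finally,

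$$\varepsilon_k/x_k=P_0T_{j_k},$$

so Construction 5 applied to (7) returns the original sequence $(P_i,\ i\ge1)$. The map is therefore onto.

If $\rho$ is ergodic, so is its product with the independent sequence $(\varepsilon_i)$, and Lemma 4 shows that $W$ is ergodic. If $W$ is ergodic, its distribution is extreme in $\mathcal S$. The distribution of $\rho$ is then extreme in $\mathcal R$, and hence ergodic, since conditioning on an invariant event preserves $\mathcal R$. The ergodic decomposition of $\rho$ is consequently carried to that of $W$, which proves the last assertion. □

## 4 Scale invariant point processes

Call a point process $X$ on $(0,\infty)$ *scale invariant with intensity $\theta$* if it is almost surely non-empty, $cX$ has the same distribution as $X$ for every $c>0$, and its mean measure is $\theta\,dx/x$ with $0<\theta<\infty$. Multiple points are allowed.

Apply the Palm theory of stationary point processes [2, Chapter 13] to $\log X$. It gives a one to one correspondence between distributions of such processes and those members of $\mathcal R$ for which $E\log(1/\rho_1)<\infty$. Here $\rho$ is the sequence of ratios seen from a typical point, and $E\log(1/\rho_1)=1/\theta$. The correspondence preserves ergodicity.

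**Proposition 8** *In Construction 5,*

$$E\log(1/\bar W_1)=E\log(1/\rho_1). \tag{8}$$

*Suppose this number is finite, equal to $1/\theta$, and let $X$ be the corresponding scale invariant process. Retain each point $x$ of $X$ independently with probability $e^{-x}$. Let $S$ be the ranked sequence of retained points, and $\Sigma$ its sum. Then for $g\ge0$,*

$$Eg(P^\downarrow)=\theta^{-1}E[\Sigma\,g(S/\Sigma)]. \tag{9}$$

*For $n=n_1+\cdots+n_k\ge2$,*

$$p(n_1,\ldots,n_k)=\frac{1}{\theta\,(n-2)!}\int_0^\infty u^{n-2}\,
E\Big[\sum{}^{*}\prod_{j=1}^k y_j^{n_j}e^{-(1+u)y_j}\prod_{y}q_u(y)\Big]\,du. \tag{10}$$

*Here $q_u(y)=1-e^{-y}+e^{-(1+u)y}$, the sum is over ordered choices of $k$ different points $y_1,\ldots,y_k$ of $X$, and the last product is over all its other points.*

**Proof.** Put

$$c(i)=\#\{j>i:t_j<t_i\}-\#\{j<i:t_j>t_i\}.$$

Counting inversions gives $i_n-n=c(0)-c(i_n)$. By Lemma 4, the distributions of $c(i_n)$ and of $\sum_{l>n}x_{i_l}/x_{i_n}$ do not depend on $n$. It follows that $n^{-1}\log(\bar W_1\cdots\bar W_n)$ and $n^{-1}\log x_n$ have the same almost sure limit in $[-\infty,0)$. The ergodic theorem now gives (8).

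Give the points of $X$ independent lifetimes as before. Let $S_t$ be the ranked masses alive at time $t$, and $\Sigma_t$ their sum. For a point $i$, let $G_i$ be the value of $g$ at the normalized masses alive just before its death. In Construction 5, these masses for $i=0$ have the distribution of $P^\downarrow$, by stationarity.

Take $\phi\ge0$ with $\int\phi(t)\,dt/t=1$. Campbell's formula gives

$$E\sum_i\phi(t_i)G_i=\theta\,Eg(P^\downarrow).$$

On the other hand, deaths occur at total rate $\Sigma_t$, so the left side equals

$$\int_0^\infty\phi(t)\,E[\Sigma_t\,g(S_t/\Sigma_t)]\,dt.$$

Since $tS_t$ is distributed like $S$, this proves (9). For (10), apply (9) to the last expression in (2), substitute

$$\Sigma^{1-n}=\frac1{(n-2)!}\int_0^\infty u^{n-2}e^{-u\Sigma}\,du,$$

and condition on $X$. □

**Example 9** Let $X$ be Poisson with mean measure $\theta\,dx/x$, so the $\rho_i$ are independent beta$(\theta,1)$ variables. The expectation in (10) is $\theta^k(1+u)^{-n-\theta}\prod_j(n_j-1)!$. Integration gives

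$$p(n_1,\ldots,n_k)=\frac{\theta^{k}\prod_j(n_j-1)!}{\theta(\theta+1)\cdots(\theta+n-1)}. \tag{11}$$

This is Ewens' formula, and the factors are independent beta$(1,\theta)$ variables [15, Proposition 24].

For a very different example, let $\rho_i=r$ for a constant $r\in(0,1)$. The resulting deletion invariant partition has ergodic factors, and the ratio of any two of its frequencies is a non-zero integer power of $r$.

## 5 Finitely dependent factors

A stationary sequence $(W_i)$ is *$m$-dependent* if $(W_i,\ i\le0)$ is independent of $(W_i,\ i>m)$.

**Theorem 10** *Suppose the factors of an exchangeable partition form a stationary sequence in $(0,1)$ that is $m$-dependent for some finite $m$. Then they are independent beta$(1,\theta)$ variables for some $\theta>0$, and the partition follows Ewens' formula.*

The first part of the proof conditions on an unusually large number of masses having died early. This makes the survivors a sparse sample from a larger population, but by $m$-dependence it cannot alter their statistics. The masses must therefore form a Poisson process with a random mean measure. The second part identifies that measure.

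Assume the hypotheses of the theorem throughout the next two lemmas. An $m$-dependent sequence is ergodic, so the sequence $\rho$ of Theorem 6 is ergodic too.

**Lemma 11** *For each $q\in(0,1)$ there is a sequence of pairs $(A,B)$ of random finite multisets of positive numbers with these properties:*

(i) *given $A$, the multiset $B$ is formed by retaining each point independently with probability $q$;*

(ii) *$|B|\to\infty$ in probability;*

(iii) *after removal of at most $m$ points, $B$ is a multiple of an initial segment of a sequence $\xi$ distributed like $P^\downarrow$.*

**Proof.** Work on the space of (5) and (7). For $k\ne0$ put

$$y_k=x_kt_0=P_{j_k}T_0,$$

and let $Y=(y_k)$. Given $Y$, these points survive time $t_0$ independently, with probabilities $e^{-y_k}$.

The multiset of dead points is $D=\{P_iT_0:i<0\}$, a function of $(W_i,\zeta_i)$, $i\le0$. Let $\xi$ be the decreasing rearrangement of $(P_i/R_m,\ i>m)$. Then $\xi$ is distributed like $P^\downarrow$ and is independent of $D$. The survivors consist of $\lambda\xi$, where $\lambda=R_mT_0$, together with $m$ further points.

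Let $\beta=\log(1/q)$. For $0<\delta<\beta$ and $K\le\infty$, put $J=[\delta,\beta]$ and

$$V=1\{|D\cap J|\le K\}\prod_{y\in D\cap J}\frac{1-q}{q(e^y-1)}.$$

Whenever $0<EV<\infty$, let $\widetilde P$ be the probability with density $V/EV$. Since $V$ depends only on $D$, the distribution of $\xi$ is the same under $\widetilde P$ as under $P$.

Each factor in $V$ changes the odds of death from $e^y-1$ to $(1-q)/q$. So under $\widetilde P$, given $Y$, the points in $J$ survive independently with probability $q$, conditioned on at most $K$ of them dying. Independently of this, the points outside $J$ survive as before. Let $N_J$ be the number of points of $Y$ in $J$. Then

$$E(V\mid Y)\le v_\delta:=\prod_{y\in Y\cap J}\frac{e^{-y}}q\le q^{-N_J},$$

with equality in the first place if $K=\infty$. Consequently

$$\widetilde P(N_J\le n)\le q^{-n}/EV. \tag{12}$$

There are two cases.

*Case 1: $Ev_\delta<\infty$ for every $\delta$.* Take $K=\infty$ and let $\delta\to0$. Every factor of $v_\delta$ is at least 1, and $Y$ accumulates at 0, so $Ev_\delta\to\infty$. By (12), $N_J\to\infty$ in $\widetilde P$-probability. Let $B$ consist of the survivors in $[\delta,\infty)$. It contains a binomial$(N_J,q)$ number of points of $J$, so (ii) holds.

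*Case 2: $Ev_\delta=\infty$ for some $\delta$.* Fix that $\delta$, and let $K\to\infty$ through finite values. Each $V$ is bounded, and $EV\to\infty$. Again $N_J\to\infty$ in $\widetilde P$-probability. Given $Y$, the number of survivors in $J$ is stochastically at least binomial$(N_J,q)$, so it too tends to infinity.

In this case let $B$ consist of the survivors in $(\beta,\infty)$. If $|B|\le n$ then $\lambda\xi_{n+1}\le\beta$, and the number of survivors in $J$ is at most

$$m+\#\{j:\xi_j\ge(\delta/\beta)\xi_{n+1}\}.$$

This bound is finite, and its distribution does not depend on $K$. Hence $\widetilde P(|B|\le n)\to0$, which is (ii).

In both cases $B$ consists of all survivors above a threshold, so (iii) holds. Given $Y$, each point $y$ above that threshold belongs to $B$ independently, with probability $\min(q,e^{-y})$. On an enlarged space this selection can be made in two stages. First put $y$ in $A$ with probability $\min(q,e^{-y})/q$, then retain it in $B$ with probability $q$. The first-stage probabilities are summable, so $A$ is finite. This gives (i). □

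**Lemma 12** *On a suitable probability space there is a random measure $\Lambda$ on $(0,\infty)$ such that, given $\Lambda$, the masses $x_k$, $k\ne0$, form a Poisson process with mean measure $\Lambda$.*

**Proof.** Fix $q$ and take the pairs of Lemma 11. List $A$ as $a_1\ge\cdots\ge a_N$, with the conventions $a_j=\infty$ for $j<1$ and $a_j=0$ for $j>N$. List $B$ as $(b_j)$ in the same way. The event $N=0$ has probability tending to zero and can be ignored.

Let $I$ be uniform on $\{1,\ldots,N\}$. Independently, let $(G_k,\ k\in\mathbb Z)$ have $G_0=0$ and independent geometric$(q)$ increments on $\mathbb N$. For a continuous function $g$ on $[0,\infty]^{2l+1}$, put

$$\Sigma_g=\sum_{j=1}^{|B|}g\big((b_{j+k}/b_j)_{|k|\le l}\big).$$

By (i),

$$E\big(\Sigma_g/(qN)\mid A\big)=E\big[g\big((a_{I+G_k}/a_I)_{|k|\le l}\big)\mid A\big]. \tag{13}$$

By Theorem 6 and ergodicity, the corresponding averages along $\xi$ converge almost surely to $Eg((x_k)_{|k|\le l})$. The distribution of $\xi$ is fixed. The $m$ extra points and the two ends of $B$ affect only a bounded number of summands. So (ii) and (iii) show that $\Sigma_g/|B|$ converges in probability to the same constant. Also $|B|/(qN)\to1$ in $L^1$, by the binomial variance bound. Thus (13) gives

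$$(a_{I+G_k}/a_I,\ k\in\mathbb Z)\ \Rightarrow\ (x_k,\ k\in\mathbb Z). \tag{14}$$

Now let $q_n\to0$. For each $n$ choose one of the pairs for $q_n$, far enough along its sequence that (14) still holds as $n\to\infty$. Define

$$F_n(v)=a_{I+\lfloor v/q_n\rfloor}/a_I\qquad(v\in\mathbb R).$$

This is a random non-increasing function with values in $[0,\infty]$, independent of $(G_k)$. By Helly's theorem, such functions form a compact metrizable space under convergence at continuity points. Pass to a subsequence along which $F_n\Rightarrow F$.

The points $q_nG_k$, $k\neq0$, converge in distribution to the points $\Gamma_k$ of a rate 1 Poisson process on $\mathbb R$, independent of $F$. Almost surely each $\Gamma_k$ is a continuity point of $F$. So (14) shows that $(F(\Gamma_k),\ k\ne0)$ is distributed like $(x_k,\ k\ne0)$. In particular $F$ takes values in $(0,\infty)$. Take $\Lambda$ to be the image of Lebesgue measure under $F$. □

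**Proof of Theorem 10.** Carry out Construction 5 with the masses of Lemma 12. Given $\Lambda$ and $t_0$, the pairs $(x_k,t_k)$, $k\neq0$, form a Poisson process with mean measure $xe^{-tx}\Lambda(dx)\,dt$. The death times have intensity

$$\ell(t)=\int xe^{-tx}\Lambda(dx).$$

They are locally finite in $(0,\infty)$ and accumulate at both ends. So almost surely $\ell$ is finite, positive and analytic on $(0,\infty)$, and

$$\int_0^1\ell(t)\,dt=\int_1^\infty\ell(t)\,dt=\infty. \tag{15}$$

For $u\ge0$ define $\tau(u)$ and a probability measure $\nu_u$ by

$$\int_{t_0}^{\tau(u)}\ell(t)\,dt=u,\qquad \nu_u(dx)=\frac{xe^{-\tau(u)x}\Lambda(dx)}{\ell(\tau(u))}.$$

The deaths after $t_0$ occur at times $\tau(\Gamma_1),\tau(\Gamma_2),\ldots$, where now $(\Gamma_k)$ is a rate 1 Poisson process on $(0,\infty)$, independent of $(\Lambda,t_0)$. Given $\Lambda$, $t_0$ and these times, the masses $x_{i_k}$ are independent with distributions $\nu_{\Gamma_k}$.

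The following uniqueness fact will be used twice.

(U) *Let $f$ be bounded and continuous on $[0,\infty)^d$. If $Ef(\gamma_1,\ldots,\gamma_d)=0$ whenever the $\gamma_j$ are independent standard gamma variables with integer shapes greater than $m$, then $f=0$.*

Indeed, the signed measure $f(s)\prod_js_j^me^{-s_j}\,ds$ has all moments zero, and its Laplace transform is analytic near the origin.

Fix $r\ge2$ and put

$$\alpha(z_1,\ldots,z_r)=\frac{(z_1+\cdots+z_r)^2}{r(z_1^2+\cdots+z_r^2)},\qquad
H(u_1,\ldots,u_r)=\int\alpha\;d\nu_{u_1}\cdots d\nu_{u_r}.$$

The random function $H$ is continuous, takes values in $[0,1]$, and is independent of $(\Gamma_k)$. Since $\alpha$ is unchanged by scaling, for $k_1<\cdots<k_r$ the variable $\alpha(P_{k_1},\ldots,P_{k_r})$ depends only on the factors $W_i$ with $k_1\le i\le k_r$. Its expectation is $EH(\Gamma_{k_1},\ldots,\Gamma_{k_r})$.

Write $u_j=s_1+\cdots+s_j$. The spacings of $0,\Gamma_{k_1},\ldots,\Gamma_{k_r}$ are independent gamma variables. By stationarity, the expectation just displayed does not depend on the shape of the first spacing. Apply (U) to $EH(u_1,\ldots,u_r)$ minus its average over $s_1$ against $e^{-s_1}ds_1$. The result is that

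$$EH(u_1,\ldots,u_r)=h(s_2,\ldots,s_r) \tag{16}$$

for a continuous function $h$.

Next take $k_1<\cdots<k_{2r}$ with $k_{r+1}-k_r>m$. The variables $\alpha(P_{k_1},\ldots,P_{k_r})$ and $\alpha(P_{k_{r+1}},\ldots,P_{k_{2r}})$ are independent. Compute the expectation of their product by conditioning on $\Lambda$, $t_0$ and the death times. A second application of (U) gives

$$E\big[H(u_1,\ldots,u_r)H(u_{r+1},\ldots,u_{2r})\big]=h(s_2,\ldots,s_r)\,h(s_{r+2},\ldots,s_{2r}) \tag{17}$$

for all $s_1,\ldots,s_{2r}\ge0$. The gap of length $m$ has now disappeared.

Set $s_1=u$ and all the other $s_j$ equal to zero. By (16) and (17), $H(u,\ldots,u)$ has variance zero, and its value $h(0,\ldots,0)$ does not depend on $u$. As $r\to\infty$, the law of large numbers gives

$$H(u,\ldots,u)\ \to\ \frac{\big(\int x\,\nu_u(dx)\big)^2}{\int x^2\,\nu_u(dx)}=\frac{\ell'(t)^2}{\ell(t)\ell''(t)}\qquad\text{at }t=\tau(u).$$

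Use rational $u$, then continuity and analyticity. There is a constant $c\ge1$ such that almost surely $\ell\ell''=c\,(\ell')^2$ throughout $(0,\infty)$. Equivalently,

$$-\ell(t)/\ell'(t)=(c-1)t+b$$

for some $b\ge0$. If $b>0$ then $\ell$ is bounded near zero, contrary to (15). So $b=0$, $c>1$, and $\ell(t)=\theta t^{-1/(c-1)}$ for some $\theta>0$. Both integrals in (15) diverge only if the exponent is $-1$.

By uniqueness of Laplace transforms, $\Lambda(dx)=\theta\,dx/x$. Given $\theta$, the $\rho_i$ are therefore independent beta$(\theta,1)$ variables. Ergodicity makes $\theta$ constant, and Example 9 completes the proof. □

Models with exchangeable factors were introduced by Gil-Leyva and Mena [5]. The case $m=0$ of the theorem determines which of them are in size-biased order.

**Corollary 13** *Let $(W_i)$ be an exchangeable sequence in $(0,1)$. Then (1) is in size-biased order iff, for some random $\theta>0$, the $W_i$ are conditionally independent beta$(1,\theta)$ variables.*

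**Proof.** By de Finetti's theorem, the ergodic components of $W$ are independent and identically distributed sequences. If the distribution of $W$ is in $\mathcal S$, so are almost all of these components, by Theorem 6. Now apply Theorem 10. The converse holds because mixing preserves size-biased order. □

## 6 Imitations of Ewens' formula

Invariance under size-biased permutation is expressed in [15, Corollary 16] by one constraint for each number of classes. The next result shows that no bounded number of classes suffices to identify Ewens' partition, even among deletion invariant partitions with ergodic factors.

**Theorem 14** *For every $\theta>0$ and $N\in\mathbb N$ there is a deletion invariant partition, with ergodic factors, such that (11) holds for all $k\le N$ and all $n_1,\ldots,n_k$, but not for all $k$. Any $N$ consecutive factors of this partition are independent beta$(1,\theta)$ variables.*

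**Proof.** Let $M=N+4$. Choose a non-zero smooth symmetric function $\chi$ with compact support in $(1,e)^M$, and put

$$h=\prod_{i<j}(\partial_i-\partial_j)^2\chi.$$

Then $h$ is symmetric. It is non-zero, as can be seen from its Fourier transform. Integration by parts shows that $\int hf=0$ for every smooth $f$ annihilated by one of the operators $\partial_i-\partial_j$.

Consider a Poisson process on $[1,e)$ with mean measure $\theta\,dx/x$. Given that it has $M$ points, their joint density in random order is $\prod_ix_i^{-1}$. Replace this density by

$$\prod_ix_i^{-1}+\delta h(x_1,\ldots,x_M),$$

with $\delta>0$ small enough to keep it positive, and change nothing else. Let $B_l$, $l\in\mathbb Z$, be independent copies of the modified process. With $U$ independent and uniform on $[0,1]$, put

$$X=\bigcup_{l\in\mathbb Z}e^{U+l}B_l.$$

This process is scale invariant with intensity $\theta$. It is ergodic, being a factor of the suspension flow over a sequence of independent, identically distributed blocks. Take the corresponding deletion invariant partition.

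Fix $k\le N$ and consider the expectation in (10), given $U$. Split the sum according to the blocks in which $y_1,\ldots,y_k$ lie. By independence, each part is a product of expectations, one for each block. All but finitely many blocks contribute random factors in $[0,1]$, so bounded convergence justifies the infinite product.

It is enough to show that the modification changes none of these block expectations. In a block with $M$ points, at least four points are not among $y_1,\ldots,y_k$. Each of them contributes

$$q_u(y)=1-e^{-y}+e^{-(1+u)y}.$$

Expand the product. In every resulting term, two of these points receive the same one of the three summands. The term depends on those two coordinates only through their sum, so its integral against $h$ vanishes. Thus (10) has the same value as in the Poisson case, which proves (11) for $k\le N$.

By (2), the numbers $p(n_1,\ldots,n_N)$ are the moments of the distribution of $(P_1,\ldots,P_N)$ weighted by a known, strictly positive function. So they determine that distribution. Hence $W_1,\ldots,W_N$ are independent beta$(1,\theta)$ variables, and stationarity extends this to any $N$ consecutive factors.

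It remains to see that $X$ is not Poisson. Given $U$, its distribution is invariant under multiplication by $e$. The Poisson distribution is ergodic under that map, and hence extreme among such invariant distributions. If $X$ were Poisson, it would therefore be Poisson given almost every $U$, which is false. By Theorem 6, the partition is not Ewens' partition. □

## 7 Repeated deletion

The stationary models also describe the late classes of partitions that are not themselves deletion invariant. The following statement is for fixed ranked frequencies. It applies to random frequencies by conditioning.

**Theorem 15** *Let $z_1\ge z_2\ge\cdots>0$ have sum 1. Suppose that the empirical distribution of the sequences*

$$(z_{j+k}/z_{j+k-1},\ k\ge1),\qquad 1\le j\le n,$$

*converges weakly on $(0,1]^{\mathbb N}$ to the distribution of $(\rho_k,\ k\ge1)$, where $\rho$ has distribution in $\mathcal R$. Let $(W'_k)$ be the factors of a size-biased permutation of $(z_j)$, and let $I_n$ be independent and uniform on $\{1,\ldots,n\}$. Then*

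$$(W'_{I_n+k},\ k\ge1)\ \Rightarrow\ (W_k,\ k\ge1),$$

*where $W$ is obtained from $\rho$ by Construction 5.*

**Proof.** Let $J$ be uniform on $\{1,\ldots,n\}$. Put $x^n_l=z_{J+l}/z_J$, with $x^n_l=\infty$ if $J+l<1$. The finite dimensional distributions of $(x_l^n)$ converge to those of $(x_l)$. The first step is to strengthen this to

$$\big((x_l^n)_{l\ge0},\,(1/x^n_{-l})_{l\ge0}\big)\ \Rightarrow\ \big((x_l)_{l\ge0},\,(1/x_{-l})_{l\ge0}\big)\quad\text{in }\ell^1\times\ell^1. \tag{18}$$

Given $0<\delta<1/4$, choose $d$ with $P(x_d\ge1/2)<\delta$. Call $j$ *slow* if $z_{j+d}\ge z_j/2$. For all large $n$, fewer than $\delta n$ of the first $n$ indices are slow. Call an interval of positive integers *bad* if more than half its members are slow.

For large $n$, every bad interval meeting $[1,n]$ lies in $[1,2n]$. The union of these intervals is covered by a subfamily that uses no integer more than twice, so it has at most $8\delta n$ elements. If $J$ is outside this union, then $[J,J+l]$ contains at least $l/(2d)-1$ non-overlapping intervals $[j,j+d]$ with $j$ not slow. The same is true of $[J-l,J]$ when $l<J$. Thus with probability at least $1-8\delta$,

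$$\max(x_l^n,\,1/x^n_{-l})\le2^{1-l/(2d)}\qquad\text{for all }l\ge0.$$

This proves (18).

By Skorokhod's representation, suppose that the convergence in (18) is almost sure. Use the same independent exponentials to define $t_l^n=\varepsilon_l/x_l^n$ and $t_l=\varepsilon_l/x_l$. Given the masses,

$$P(t_l^n\le C)\le Cx_l^n,\qquad P(t^n_{-l}\ge1/C)\le C/x^n_{-l}.$$

Fix $k$, and choose $C$ so that $1/C<t_0<t_{i_k}<C$ with high probability. Next choose $L$ large. By (18), with high probability all indices above $L$ die after time $C$, and all indices below $-L$ die before time $1/C$. This holds both in the limit and for large $n$. Within $[-L,L]$ the order of death is eventually the limiting order.

So with probability tending to 1, the set of indices surviving mass 0, and the first $k$ of them to die, agree with those in Construction 5. Their total mass converges by (18). Writing $\pi(j)$ for the place of $z_j$ in the size-biased order, it follows that

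$$(W'_{\pi(J)+k},\ k\ge1)\Rightarrow(W_k,\ k\ge1).$$

The same argument shows that

$$\pi(J)-J=\#\{l>0:t_l^n<t_0^n\}-\#\{l<0:t_l^n>t_0^n\}$$

is tight. Hence $P(\pi(J)>n)\to0$. As $\pi$ is a bijection, the symmetric difference of $\{\pi(1),\ldots,\pi(n)\}$ and $\{1,\ldots,n\}$ has expected size $o(n)$. So $\pi(J)$ can be replaced by $I_n$. □

Several ingredients of these proofs are well known. Size-biased sampling of a Poisson process is developed by Perman, Pitman and Yor [14]. For the connection between Ewens' formula and the scale invariant Poisson process, see Arratia [1] and Pitman and You [20]. Pitman and Yor [19] derive random discrete distributions from self-similar random sets, where scale invariance is imposed on the endpoints of intervals. Pitman and Tang [17] study random permutations of the integers arising from size-biased sampling.

Lemma 4 is the discrete form of the invariance of Palm measures under bijective point shifts, due to Mecke [13]; see also Heveling and Last [8]. Lemma 12 adapts Mecke's [12] theorem that a point process which is a thinning with every retention probability is a Cox process. Modifying a Poisson process in blocks while preserving specified distributions, as in Theorem 14, is in the spirit of Shepp's example in [7].

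The members of the two-parameter family with $0<\alpha<1$ have factors tending to zero, and lie outside the class studied here. The proof of Theorem 10 uses stationarity in an essential way. Whether finite dependence alone forces an exchangeable partition with infinitely many classes, all of positive frequency, into the two-parameter family is not settled by this paper.

## References

[1] R. Arratia. On the central role of scale invariant Poisson processes on $(0,\infty)$. In *Microsurveys in Discrete Probability*, DIMACS Series 41. Amer. Math. Soc., 1998. arXiv:1611.05572.

[2] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes, Vol. II.* Second edition, Springer, 2008.

[3] W. J. Ewens. The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.*, 3:87–112, 1972.

[4] M. F. Gil-Leyva, A. Lijoi, R. H. Mena, and I. Prünster. Markov stick-breaking processes. arXiv:2601.16561, 2026.

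[5] M. F. Gil-Leyva and R. H. Mena. Stick-breaking processes with exchangeable length variables. *J. Amer. Statist. Assoc.*, 118:537–550, 2023.

[6] A. Gnedin, C. Haulk, and J. Pitman. Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics.* Cambridge University Press, 2010. arXiv:0909.3642.

[7] J. R. Goldman. Stochastic point processes: limit theorems. *Ann. Math. Statist.*, 38:771–779, 1967.

[8] M. Heveling and G. Last. Characterization of Palm measures via bijective point-shifts. *Ann. Probab.*, 33:1698–1715, 2005.

[9] J. F. C. Kingman. Random partitions in population genetics. *Proc. R. Soc. Lond. A*, 361:1–20, 1978.

[10] J. F. C. Kingman. The representation of partition structures. *J. London Math. Soc.*, 18:374–380, 1978.

[11] J. W. McCloskey. A model for the distribution of individuals by species in an environment. Ph.D. thesis, Michigan State University, 1965.

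[12] J. Mecke. Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. *Z. Wahrsch. Verw. Gebiete*, 11:74–81, 1968.

[13] J. Mecke. Invarianzeigenschaften allgemeiner Palmscher Maße. *Math. Nachr.*, 65:335–344, 1975.

[14] M. Perman, J. Pitman, and M. Yor. Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields*, 92:21–39, 1992.

[15] J. Pitman. Partially exchangeable random partitions. Technical Report 343, Dept. Statistics, U.C. Berkeley, 1992.

[16] J. Pitman. Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.*, 28:525–539, 1996.

[17] J. Pitman and W. Tang. Regenerative random permutations of integers. *Ann. Probab.*, 47:1378–1416, 2019.

[18] J. Pitman and N. M. Tran. Size-biased permutation of a finite sequence with independent and identically distributed terms. *Bernoulli*, 21:2484–2512, 2015.

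[19] J. Pitman and M. Yor. Random discrete distributions derived from self-similar random sets. *Electron. J. Probab.*, 1, paper 4, 1996.

[20] J. Pitman and Z. You. The range of a self-similar additive gamma process is a scale invariant Poisson point process. arXiv:2111.09409, 2021.
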